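\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The best two-sided perturbation of a convex function]{Sharp Rates for the $\Gamma$-regularization of the Best Two-Sided Perturbation of a Convex Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lachand-Robert and Peletier proved that a compactly supported Lipschitz perturbation $u+th$ of a strictly convex function lies within $o(t)$ of its $\Gamma$-regularization, and Liu found pairs $(u,h)$ showing that this is sharp. We prove that in dimension $n\ge2$, when both signs of $t$ are used, the freedom to choose $h$ does not help. Given any rate $o(t)$, there is a strictly convex $u$, of class $C^{1,\alpha}$ for all $\alpha<1$, for which every nonzero such $h$ violates that rate, even in $L^1$. If $h$ may be chosen among all nonzero compactly supported continuous functions, the best prescribed rate that can be guaranteed in the uniform norm is $|t|^{1+\alpha}$ for strictly convex $u\in C^{1,\alpha}$, $0<\alpha\le1$, and $|t|^{q/(q-2)}$ for $u$ uniformly convex of power type $q>2$.
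\end{abstract}

\maketitle

\section{Introduction}

In their work \cite{lrp} on Newton's problem of minimal resistance, Lachand-Robert and Peletier considered the functional
\begin{equation}\label{energy}
\int_\Omega f(\nabla u)\,dx
\end{equation}
on convex functions with values in a given interval, where $\Omega\subset\R^2$ and the Hessian of $f$ has a negative eigenvalue at every point. Suppose a minimizer $u$ were $C^2$ with positive definite Hessian on some open set. For smooth $h$ supported in that set, $u_t=u+th$ would be convex for small $t$ of either sign, and the second variation of \eqref{energy} would give a contradiction (see \cite{bfk}). If $u$ is only strictly convex, $u_t$ need not be convex and has to be corrected.

\begin{definition}
Let $\Omega\subset\R^n$ be bounded, open and convex. The \textbf{$\Gamma$-regularization} $w^{**}$ of a bounded function $w$ on $\Omega$ is the pointwise supremum of its affine minorants. For a bounded convex $u$, a function $h\in C_c(\Omega)$ and $t>0$, we write $u_{\pm t}=u\pm th$ and
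$$G_t=\big(u_t-(u_t)^{**}\big)+\big(u_{-t}-(u_{-t})^{**}\big),\qquad E_t=\sup_\Omega G_t .$$
\end{definition}

Up to a factor $2$, $E_t$ is the sum of the uniform distances from $u_t$ and $u_{-t}$ to the set of convex functions. For instance, $E_t=O(t^2)$ means that there is a family of convex functions $u+th+O(t^2)$, with $t$ ranging over a neighbourhood of $0$.

By Lemma 2 in \cite{lrp}, $E_t=o(t)$ if $u$ is strictly convex and $h$ is Lipschitz. This was a step in the proof that, under technical assumptions on $f$, a minimizer is not strictly convex on any open set. As recounted in \cite{liu}, the authors expected the rate $O(t^2)$ or even $o(t^2)$, which would have shortened their argument. Liu disproved this.

\begin{theorem}[\cite{liu}]\label{thm:liu}
Let $\phi$ be positive, with $\phi(t)\searrow0$ as $t\searrow0$. On the unit disk there are a smooth strictly convex $u$ and a compactly supported Lipschitz $h$ such that
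$$\liminf_{t\searrow0}\frac{u_t(0)-(u_t)^{**}(0)}{t\phi(t)}>0.$$
\end{theorem}

In a variational argument, however, only $u$ is imposed on us, and $h$ is ours to choose. The obstruction in Theorem \ref{thm:liu} is then easily avoided. The Hessian of Liu's function degenerates only at the origin, so every $h\in C_c^\infty(\Omega)$ that is constant near the origin has $E_t=0$ for small $t$. This leaves open whether every strictly convex function admits \emph{some} $h\neq0$ with the expected rate, or with any fixed rate better than $o(t)$.

There are three situations in which a perturbation with no error at all is available.
\begin{itemize}
\item If $n=1$, take $h''=g\,u''$, where $g$ is a nonzero compactly supported step function orthogonal to $1$ and $x$ with respect to the measure $u''$.
\item If $u\in C^2$, the injective map $\nabla u$ has open image, so by Sard's theorem the Hessian is positive definite on some open set.
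\item If only $t\in[0,1]$ is wanted, take $h=(\ell-u)_+$, where $\ell$ is a slightly raised supporting affine function.
\end{itemize}
So the question concerns $n\ge2$, functions that are not $C^2$, and both signs of $t$.

The closest earlier results we know in this setting are qualitative. Johansen \cite{joh} (for $n=2$) and Bronshtein \cite{bro} showed that extremal convex functions are dense among convex functions; see \cite[Section 3.2]{sch} for the analogue for convex bodies. For an extremal $u$, no nonzero $h\in C_c(\Omega)$ has $E_t=0$, but this gives no lower bound on the rate. In the other direction, Plakhov \cite{pla} constructed variations suited to Newton's problem under a $C^1$ assumption alone.

We will show that the answer to the question is negative, and find what can be guaranteed instead. Let $n\geq 2$. For strictly convex $u\in C^{1,\alpha}$ and compactly supported $h\in C^{0,\gamma}$, where $0<\alpha,\gamma\le1$, there are two regimes.
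\begin{itemize}
\item If $\gamma\le\alpha$, a uniformly dense set of $h$ has $E_t=O(t^{1+\alpha})$. For any prescribed rate $o(t^{1+\alpha})$, there is a $u$ for which no nonzero $h\in C_c(\Omega)$ achieves it (Theorem \ref{thm:smooth}).
\item If $\gamma>\alpha$, then for any prescribed rate $o(t)$ there is a $u$ for which no nonzero $h\in C^{0,\gamma}_c(\Omega)$ achieves it, even in $L^1$ and even along a sequence $t\searrow0$ (Theorem \ref{thm:norate}).
\end{itemize}
Both are proved for arbitrary concave moduli of continuity. Thus, for the Lipschitz perturbations of \cite{lrp}, the rate $O(t^2)$ can be arranged when $u\in C^{1,1}$, while under any weaker modulus of continuity of $\nabla u$ nothing beyond $o(t)$ can be guaranteed. If we assume uniform convexity of power type $q>2$ in place of smoothness, the optimal rate is $t^{q/(q-2)}$, and an explicit function gives the lower bound for all $h$ at once (Theorem \ref{thm:power}).

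The main content lies in the three lower bounds. They use the rigidity of piecewise affine functions, an idea which also underlies \cite{joh,bro}. The upper bounds are elementary, and are included to show that the examples are optimal.

\section{Main Results}

Throughout, $\Omega\subset\R^n$ is a nonempty bounded open convex set, $n\ge2$, and $\phi:(0,1]\to(0,\infty)$ is any function with $\phi(t)\to0$ as $t\searrow0$. A \emph{modulus} is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. By concavity, $\omega(r)/r$ is nonincreasing. We write $h\in C^{0,\omega}$ if $|h(x)-h(y)|\le C\omega(|x-y|)$ for some $C$, and $u\in C^{1,\omega}$ if $\nabla u\in C^{0,\omega}$. The theorems below are invariant under translations and dilations, so we assume $\bar\Omega\subset(0,1)^n$. We extend $h$ and $G_t$ by zero to $\R^n$, and put $d=\dist(\supp h,\partial\Omega)$.

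We first record two inequalities. Write $\Delta_zw(x)=w(x+z)+w(x-z)-2w(x)$. If $u$ is convex on $\R^n$, then
\begin{equation}\label{second}
t\,|\Delta_zh(x)|\le\Delta_zu(x)+2G_t(x)\qquad(x\in\R^n,\ 2|z|<d).
\end{equation}
Indeed, if both points $x\pm z$ lie in $\Omega$, then for $s=\pm t$,
$$\Delta_zu(x)+s\Delta_zh(x)\ge\Delta_z(u_s)^{**}(x)-2\big(u_s-(u_s)^{**}\big)(x)\ge-2G_t(x).$$
Otherwise $h$ vanishes at all three points.

All our examples have the form
\begin{equation}\label{form}
u(x)=v(x_1)+\dots+v(x_n),
\end{equation}
with $v$ convex on $\R$. For intervals $I=[a,b]$, $J=[a',b']$ and fixed $x''=(x_3,\dots,x_n)$ (absent if $n=2$), let
\begin{gather*}
\delta(I)=v(a)+v(b)-2v\Big(\frac{a+b}2\Big),\\
h[I,J]=h(b,b',x'')-h(a,b',x'')-h(b,a',x'')+h(a,a',x'').
\end{gather*}
The number $h[I,J]$ is the difference of the second differences of $h$ along the two diagonals of $I\times J$. Hence \eqref{second} gives
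\begin{equation}\label{mixed}
t\,\big|h[I,J]\big|\le2\delta(I)+2\delta(J)+4E_t\qquad(|I|,|J|\le d/2).
\end{equation}
Note that $h[I,J]$ is additive when $I$ or $J$ is subdivided.

\begin{theorem}\label{thm:smooth}
Let $\omega$ be a modulus.
\begin{enumerate}
\item[(a)] For every strictly convex $u\in C^{1,\omega}(\bar\Omega)$, the functions $h\in C^{0,\omega}_c(\Omega)$ with $E_t=O(t\omega(t))$ are dense in $C_c(\Omega)$ in the uniform norm.
\item[(b)] Given $\phi$, there exists a strictly convex $u\in C^{1,\omega}(\bar\Omega)$ such that every nonzero $h\in C_c(\Omega)$ satisfies
$$\limsup_{t\searrow0}\frac{E_t}{t\,\omega(t)\,\phi(t)}=\infty .$$
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
We use the perturbations that arise, to first order, from varying the Legendre transform of $u$. This is a standard device; see for example \cite{gan}. The map $\nabla u$ is continuous and injective on $\Omega$, hence a homeomorphism onto an open set $\Omega^*$. So the functions $h=g\circ\nabla u$ with $g\in C_c^\infty(\Omega^*)$ belong to $C_c^{0,\omega}(\Omega)$ and are dense in $C_c(\Omega)$. Fix such an $h\ne0$. Let $L$ be a Lipschitz constant of $g$ on $\R^n$, choose $A$ with $|\nabla u(x)-\nabla u(y)|\le A\omega(|x-y|)$, and put
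$$D(x,y)=u(x)-u(y)-\nabla u(y)\cdot(x-y)\ge0 .$$
We show that, for small $t$,
\begin{equation}\label{upper}
t\,|h(x)-h(y)|\le D(x,y)+ALt\,\omega(Lt)\qquad(x,y\in\Omega).
\end{equation}

If $\dist(x,\partial\Omega)>Lt$, take $z$ of length $Lt$ with $z\cdot(\nabla u(x)-\nabla u(y))=-Lt|\nabla u(x)-\nabla u(y)|$. Then
\begin{align*}
0\le D(x+z,y)&=D(x+z,x)+D(x,y)+z\cdot(\nabla u(x)-\nabla u(y))\\
&\le ALt\,\omega(Lt)+D(x,y)-t\,|h(x)-h(y)|.
\end{align*}
If $\dist(x,\partial\Omega)\le Lt\le d/2$, then $h(x)=0$, and we may assume $y\in\supp h$, so that $|x-y|\ge d/2$. Since $D(\cdot,y)$ increases along rays from $y$,
$$D(x,y)\ge\min\{D(x',y'):y'\in\supp h,\ |x'-y'|=d/2\}.$$
This minimum is positive by strict convexity, so it exceeds $t\|h\|_\infty$ for small $t$. This proves \eqref{upper}.

By \eqref{upper}, for $s=\pm t$ and each $y\in\Omega$, the affine function
$$x\mapsto u_s(y)+\nabla u(y)\cdot(x-y)-ALt\,\omega(Lt)$$
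is a minorant of $u_s$. Therefore $E_t\le2ALt\,\omega(Lt)=O(t\omega(t))$.
\end{proof}

For (b) we normalize $\omega(1)=1$. The measure $v''$ will be a sum of Cantor measures, obtained from the usual construction of a Cantor set with a given gauge. The case $\omega(r)=r$ is allowed, and the Cantor sets then have positive length.

\begin{claim}\label{cantor}
Let $R_1,R_2,\dots$ be subsets of $(0,1)$, each with infimum $0$. There are numbers $s_j\in R_j$ and $0<r_j\le s_j$, and nonzero measures $\nu_1,\nu_2,\dots$ with compact supports in $(0,1)$, such that:
\begin{enumerate}
\item[(i)] $\nu_k(I)\le\omega(|I|)$ for every $k$ and every interval $I$;
\item[(ii)] every open subinterval of $(0,1)$ contains the support of some $\nu_k$;
\item[(iii)] for each $k$ and all sufficiently large $j$, the set $S_k=\bigcup_{i\le k}\supp\nu_i$ is covered by a family $\mathcal B_{k,j}$ of at most $2k/\omega(s_j)$ closed intervals of length $r_j$, at mutual distance at least $2^{-j-1}r_j$.
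\end{enumerate}
Moreover, each $S_k$ is nowhere dense.
\end{claim}

\begin{proof}
Let $c_j=\prod_{i=1}^j(1-2^{-i-1})\in[\frac12,1]$. We construct decreasing sets $F_j$, each a union of $N_j$ closed intervals of length $r_j$ at mutual distance at least $2^{-j-1}r_j$, with $N_j\omega(r_j)=c_j$. Start from $F_0=[0,1]$.

Given $F_{j-1}$, pick $s_j\in R_j$ with $N_{j-1}\omega(s_j)\le\frac12$. Pick an integer $M_j\ge2$ such that $N_j=M_jN_{j-1}$ satisfies $1\le N_j\omega(s_j)\le2$. Define $r_j$ by $N_j\omega(r_j)=c_j$, so that $r_j\le s_j$. With $\lambda=(1-2^{-j-1})/M_j$ we have
$$\omega(r_j)=\lambda\,\omega(r_{j-1})\le\omega(\lambda r_{j-1}),\qquad\text{hence}\quad r_j\le(1-2^{-j-1})\frac{r_{j-1}}{M_j}.$$
Cut each interval of $F_{j-1}$ into $M_j$ equal cells, and keep the initial segment of length $r_j$ of each cell. The resulting set $F_j$ has the required separation.

The set $K=\bigcap F_j$ is compact and nowhere dense. Let $\nu$ be the nonatomic probability measure on $K$ giving mass $1/N_j$ to each interval of $F_j$. An interval $I$ with $r_j\le|I|\le r_{j-1}$ contains at most $M_j|I|/r_{j-1}$ of the cells above and overlaps at most two others. Thus
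$$\nu(I)\le\frac{|I|}{r_{j-1}N_{j-1}}+\frac2{N_j}\le2|I|\frac{\omega(r_{j-1})}{r_{j-1}}+4\omega(r_j)\le6\,\omega(|I|).$$
For $|I|\ge1$ this bound is trivial.

List the open subintervals of $(0,1)$ with rational endpoints as $U_1,U_2,\dots$, and let $S_0=\emptyset$. Since $S_{k-1}$ is compact and nowhere dense, $U_k\setminus S_{k-1}$ contains a translate of $[0,r_l]$ for some $l$. Let $\nu_k$ be the corresponding translate of $\frac16\nu|_{[0,r_l]}$. Then (i) and (ii) hold, and the supports of the $\nu_k$ are disjoint nowhere dense compact sets. For large $j$, each of the first $k$ supports is covered by at most $N_j$ translated intervals of $F_j$, all of which meet it. As $r_j\to0$, intervals belonging to different supports are eventually at distance more than $r_j$. This gives (iii).
\end{proof}

Given weights with $m_1=1$ and $0<m_{k+1}\le m_k/2$, put
\begin{equation}\label{defv}
\mu=\sum_{k\ge1}m_k\nu_k,\qquad v(x)=\int(x-y)_+\,d\mu(y),
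\end{equation}
and define $u$ by \eqref{form}. By (i), $|v'(x)-v'(y)|\le2\omega(|x-y|)$. By (ii), $v'$ is strictly increasing on $[0,1]$. So for any such weights, $u$ is convex on $\R^n$, strictly convex on $\bar\Omega$, and of class $C^{1,\omega}$. Since $\delta(I)\le|I|\mu(I)$ and $\nu_k(\R)\le1$, we have
\begin{equation}\label{delta}
\begin{aligned}
\delta(I)&\le2|I|\,\omega(|I|)&&\text{for every }I,\\
\delta(I)&\le2m_{k+1}|I|&&\text{if the interior of $I$ misses }S_k .
\end{aligned}
\end{equation}
The sets $S_k$ do not depend on the weights, so the weights can be chosen last.

\begin{proof}[Proof of Theorem \ref{thm:smooth}(b)]
Apply Claim \ref{cantor} with
$$R_j=\{s>0:\ 8^js\le1/j,\ \ \phi(8^js)\le64^{-j}\},$$
and put $t_j=8^js_j$. Since $\omega(t_j)\le8^j\omega(s_j)$,
\begin{equation}\label{scale}
t_j\,\omega(t_j)\,\phi(t_j)\le s_j\omega(s_j).
\end{equation}
For each $k$, choose $j=j(k)\ge k$ and then $l=l(k)\ge j$ such that (iii) holds for both indices and
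\begin{equation}\label{jl}
8^{-l}\le4^{-j}\omega(s_j).
\end{equation}
Finally, choose the weights so that $m_{k+1}\le s_{l(k)}\,\omega(s_{l(k)})$ for all $k$.

Suppose that some nonzero $h\in C_c(\Omega)$ has $E_t=O(t\omega(t)\phi(t))$. Below, $C$ denotes constants that may depend on $h$ but not on $k$. By \eqref{scale}, for all large $k$ we have $1/k\le d/2$ and
\begin{equation}\label{hyp}
E_{t_i}\le Cs_i\omega(s_i)\qquad\text{for }i\in\{j,l\}.
\end{equation}
Fix such a $k$ and a point $x\in\Omega$, and let $H=h(\cdot,x_2,x'')$. We use the scale $t_l$ to show that $H$ is almost constant on the gaps of $S_k$, and then the scale $t_j$ to cross $S_k$.

For $y\in(0,1)$ and $i\in\{j,l\}$, the \emph{$i$-partition} of $[0,y]$ is obtained by cutting at the multiples of $1/k$ and at the endpoints of the intervals of $\mathcal B_{k,i}$. It has at most $5k/\omega(s_i)$ pieces, each of length at most $1/k$. Each piece either lies in an interval of $\mathcal B_{k,i}$ or has interior disjoint from $S_k$.

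\smallskip
\emph{Step 1.} Let $I=[a,b]$ have length at most $1/k$ and interior disjoint from $S_k$. Let $J$ be a piece of the $l$-partition of $[0,x_2]$. By \eqref{delta} and the choice of $m_{k+1}$, both $\delta(I)$ and $\delta(J)$ are at most $2s_l\omega(s_l)$. So \eqref{mixed} with $t=t_l$, together with \eqref{hyp}, gives $|h[I,J]|\le C8^{-l}\omega(s_l)$. We sum over $J$. Since $h$ vanishes when its second argument is $0$, we obtain
\begin{equation}\label{gap}
|H(b)-H(a)|\le Ck8^{-l}.
\end{equation}

\emph{Step 2.} Let $[a,a+r_j]\in\mathcal B_{k,j}$ and $a<b\le a+r_j$. Put $P=2^{j+1}$ and $\zeta=(b-a)/P$, so that $2\zeta\le s_j\le1/k$. By the separation in (iii), the interior of $[a-\zeta,a]$ misses $S_k$. Step 1 therefore gives
$$|H(a)-H(a-\zeta)|\le Ck8^{-l}.$$
Next we use \eqref{second} with $t=t_j$ and $z=\zeta e_1$. By \eqref{delta} and \eqref{hyp},
$$|\Delta_\zeta H|\le C8^{-j}\omega(s_j)\qquad\text{on }\R.$$
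Each of the $P$ increments $H(a+i\zeta)-H(a+(i-1)\zeta)$, $1\le i\le P$, differs from $H(a)-H(a-\zeta)$ by a sum of at most $P$ such second differences. Using \eqref{jl}, we get
\begin{equation}\label{cross}
|H(b)-H(a)|\le CPk8^{-l}+CP^28^{-j}\omega(s_j)\le Ck2^{-j}\omega(s_j).
\end{equation}
After doubling $C$, this bounds the increment of $H$ over any subinterval of $[a,a+r_j]$.

\smallskip
\emph{Step 3.} By \eqref{gap}, \eqref{jl} and \eqref{cross}, the increment of $H$ over each piece of the $j$-partition of $[0,x_1]$ is at most $Ck2^{-j}\omega(s_j)$ in absolute value. Since $H(0)=0$,
$$|h(x)|=|H(x_1)|\le Ck^22^{-j}\le Ck^22^{-k}.$$
Letting $k\to\infty$ gives $h=0$, a contradiction.
\end{proof}

The perturbations in Theorem \ref{thm:smooth}(a) are only as regular as $\nabla u$. Suppose we require $h\in C_c^{0,\sigma}(\Omega)$ for another modulus $\sigma$. If $\omega=O(\sigma)$ near $0$, these perturbations are still allowed, and Theorem \ref{thm:smooth} gives the optimal rate. In every other case no rate survives.

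\begin{theorem}\label{thm:norate}
Let $\omega$ and $\sigma$ be moduli with $\liminf_{r\searrow0}\sigma(r)/\omega(r)=0$. Given $\phi$, there exists a strictly convex $u\in C^{1,\omega}(\bar\Omega)$ such that every nonzero $h\in C_c^{0,\sigma}(\Omega)$ satisfies
$$\lim_{t\searrow0}\frac1{t\phi(t)}\int_\Omega G_t\,dx=\infty .$$
\end{theorem}

Taking $\sigma(r)=r$, and $\omega(r)=r\log(1/r)$ for small $r$, we obtain a function $u\in\bigcap_{\alpha<1}C^{1,\alpha}$ for which the conclusion holds for every nonzero compactly supported Lipschitz $h$.

\begin{proof}
Normalize $\omega(1)=1$ and apply Claim \ref{cantor} with $R_j=\{s\in(0,1):\sigma(s)\le\omega(s)/j\}$. We again define $u$ by \eqref{form} and \eqref{defv}, with weights to be chosen. The sets $S_k$ now have the following property:
\begin{equation}\label{remove}
\text{if $H\in C^{0,\sigma}(\R)$ is locally constant on $\R\setminus S_k$, then $H$ is constant.}
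\end{equation}
Indeed, by (iii) the oscillation of $H$ is at most $Ck\sigma(s_j)/\omega(s_j)\le Ck/j$ for all large $j$.

Let $W_k=(\R\setminus S_k)^n$. Let $W_k(z)$ be the open set of those $x$ for which the segment $[x-z,x+z]$ lies in $W_k$. For continuous $h$ vanishing outside $[0,1]^n$, define
$$\Phi_k(h)=\sup_{|z|\le1/k}\int_{W_k(z)}|\Delta_zh|\,dx .$$
This is a seminorm with $\Phi_k(h)\le4\|h\|_\infty$, so it is continuous in the uniform norm.

We check that $\Phi_k(h)=0$ and $h\in C^{0,\sigma}$ imply $h=0$. All small second differences of $h$ vanish in $W_k$, so $h$ is affine on each component of $W_k$. These components are boxes. Let $a,b$ lie in one component of $\R\setminus S_k$, and let $x''\in(\R\setminus S_k)^{n-2}$. The function
$$y\mapsto h(b,y,x'')-h(a,y,x'')$$
is locally constant on $\R\setminus S_k$ and has compact support, so it vanishes by \eqref{remove}. This says that $h(\cdot,y,x'')$ is locally constant on $\R\setminus S_k$ for every $y$, so it too vanishes by \eqref{remove}. Since $S_k$ is nowhere dense, $h=0$.

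Let $\mathcal H_k$ be the set of functions $h$ on $\R^n$ that vanish outside $[0,1]^n$ and satisfy
$$|h(x)-h(y)|\le k\,\sigma(|x-y|),\qquad\|h\|_\infty\ge1/k .$$
It is compact by the Arzel\`a--Ascoli theorem. Hence there is $\epsilon_k>0$ with $\Phi_k\ge\epsilon_k$ on $\mathcal H_k$, and $\epsilon_k$ does not depend on the weights. Choose a strictly decreasing sequence $\tau_k\to0$ in $(0,1]$ such that $\phi\le\epsilon_k/k$ on $(0,\tau_k]$. Then choose the weights so that
$$m_{k+1}\le\frac{\epsilon_k\tau_{k+1}}{8n}.$$

Now let $h\in C_c^{0,\sigma}(\Omega)$ be nonzero. For all large $k$ we have $h\in\mathcal H_k$ and $2/k<d$. If $|z|\le1/k$, then $\Delta_zh$ vanishes outside $\Omega$, and $\Delta_zu\le4nm_{k+1}$ on $W_k(z)$ by \eqref{delta}. Integrating \eqref{second} over $W_k(z)\cap\Omega$ and taking the supremum over $z$, we get
$$t\epsilon_k\le t\,\Phi_k(h)\le\tfrac12\epsilon_k\tau_{k+1}+2\int_\Omega G_t\,dx .$$
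Consequently,
$$\int_\Omega G_t\,dx\ge\frac{t\epsilon_k}4\ge\frac k4\,t\phi(t)\qquad\text{for }\tau_{k+1}\le t\le\tau_k .$$
These intervals cover all small $t$, and $k\to\infty$ as $t\searrow0$.
\end{proof}

We now replace the smoothness assumption by a quantitative form of strict convexity. A convex function $u$ on $\Omega$ is \emph{uniformly convex of power type $q$} if, for some $c>0$, $\Delta_zu(x)\ge c|z|^q$ whenever $x\pm z\in\Omega$.

\begin{theorem}\label{thm:power}
Let $q>2$.
\begin{enumerate}
\item[(a)] If $u$ is bounded and uniformly convex of power type $q$, then $E_t=O(t^{q/(q-2)})$ for every $h\in C_c^2(\Omega)$.
\item[(b)] There exist a Lipschitz function $u$, uniformly convex of power type $q$, and a constant $c_q>0$ such that every $h\in C_c(\Omega)$ satisfies
$$\liminf_{t\searrow0}\frac{E_t}{t^{q/(q-2)}}\ge c_q\,\|h\|_\infty^{q/(q-2)} .$$
\end{enumerate}
\end{theorem}

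\begin{proof}
(a) Let $p$ be a subgradient of $u$ at $y\in\Omega$. For $x\in\Omega$,
$$u(x)\ge2u\Big(\frac{x+y}2\Big)-u(y)+c2^{-q}|x-y|^q\ge u(y)+p\cdot(x-y)+c2^{-q}|x-y|^q .$$
By Taylor's formula for $h$, we have for $s=\pm t$
$$u_s(x)\ge u_s(y)+\big(p+s\nabla h(y)\big)\cdot(x-y)-\sup_{r\ge0}\big(Ctr^2-c2^{-q}r^q\big).$$
The right side is affine in $x$, and the supremum is a constant multiple of $t^{q/(q-2)}$.

(b) Define $u$ by \eqref{form} with
$$v(x)=\sum_{l\ge0}2^{-l(q-1)}\sum_{i=0}^{2^l}|x-i2^{-l}| .$$
Since $q>2$, this is a convex Lipschitz function on $\R$. The second difference of $|\cdot-a|$ at $x$ with step $\zeta>0$ equals $2(\zeta-|x-a|)_+$. If $x\pm\zeta\in[0,1]$, choose $l$ with $2^{-l}\le\zeta<2^{1-l}$. Some point $i2^{-l}$ lies within $\zeta/2$ of $x$, so
$$\Delta_\zeta v(x)\ge2^{-l(q-1)}\zeta\ge2^{1-q}\zeta^q .$$
Thus $u$ is uniformly convex of power type $q$ on $\Omega$.

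Let $I$ be contained in a dyadic interval of length $2^{-k}$. Its interior contains no point $i2^{-l}$ with $l\le k$, and fewer than $2^{l-k}$ such points for each $l>k$. Hence
$$\delta(I)\le\sum_{l>k}2^{-l(q-1)}\,2^{l-k}\,2^{-k}=B\,2^{-kq},\qquad B=\frac1{2^{q-2}-1}.$$
Let $h\ne0$, and take $x$ with $|h(x)|=\|h\|_\infty$. Cutting $[0,x_1]$ and $[0,x_2]$ at the multiples of $2^{-k}$ expresses $h(x)$ as a sum of at most $4^k$ terms $h[I,J]$. If $2^{-k}\le d/2$, then \eqref{mixed} gives
$$t\|h\|_\infty\le4B\,2^{-k(q-2)}+4^{k+1}E_t .$$
Let $k$ be the least integer with $8B\,2^{-k(q-2)}\le t\|h\|_\infty$. For small $t$ it is positive and satisfies $2^{-k}\le d/2$. By minimality, $2^{-k}>\frac12\big(t\|h\|_\infty/(8B)\big)^{1/(q-2)}$. Therefore
\[
E_t\ge\frac{t\|h\|_\infty}{8\cdot4^k}\ge\frac{(8B)^{-2/(q-2)}}{32}\,\big(t\|h\|_\infty\big)^{q/(q-2)} .\qedhere
\]
\end{proof}

By Theorems \ref{thm:smooth} and \ref{thm:power}, a nonzero $h\in C_c(\Omega)$ with $E_t=O(t^2)$ exists for every strictly convex $u\in C^{1,\omega}(\bar\Omega)$ exactly when $\omega(t)=O(t)$, and for every bounded $u$ that is uniformly convex of power type $q>2$ exactly when $q\le4$. For $q=4$, the function in Theorem \ref{thm:power}(b) has $E_t$ of exact order $t^2$ for every nonzero $h\in C_c^2(\Omega)$, and no nonzero $h\in C_c(\Omega)$ gives $o(t^2)$.

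In Theorem \ref{thm:smooth}(b), as in Theorem \ref{thm:liu}, the function $u$ depends on $\phi$. We do not know whether one $u$ can serve for all $\phi$, nor whether the upper limit there can be replaced by a limit.

\begin{thebibliography}{BFK96}

\bibitem[BFK96]{bfk} F. Brock, V. Ferone and B. Kawohl, \emph{A symmetry problem in the calculus of variations}, Calc. Var. Partial Differential Equations \textbf{4} (1996), 593--599.

\bibitem[Bro78]{bro} E. M. Bronshtein, \emph{Extremal convex functions}, Siberian Math. J. \textbf{19} (1978), 6--12.

\bibitem[Gan94]{gan} W. Gangbo, \emph{An elementary proof of the polar factorization of vector-valued functions}, Arch. Rational Mech. Anal. \textbf{128} (1994), 381--399.

\bibitem[Joh74]{joh} S. Johansen, \emph{The extremal convex functions}, Math. Scand. \textbf{34} (1974), 61--68.

\bibitem[LRP01]{lrp} T. Lachand-Robert and M. A. Peletier, \emph{An example of non-convex minimization and an application to Newton's problem of the body of least resistance}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{18} (2001), 179--198.

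\bibitem[Liu24]{liu} Z. Liu, \emph{The distance between the perturbation of a convex function and its $\Gamma$-regularization}, arXiv:2410.19805.

\bibitem[Pla20]{pla} A. Plakhov, \emph{Method of nose stretching in Newton's problem of minimal resistance}, arXiv:2003.06682.

\bibitem[Sch14]{sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
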